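\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pd}{\mathcal{P}_d}

\begin{document}

\begin{abstract}
This paper determines how many sampled states counterexample-guided inductive synthesis (CEGIS) needs, in the worst case, to find a control barrier certificate up to a tolerance $\delta$ or to prove that its template contains none. We consider stochastic systems with $n$ state variables and $l\geq2$ input values, sets that are finite unions of boxes, polynomial templates with bounded coefficients, and an expected drift with bounded first and second derivatives. The answer is $\Theta(\delta^{-(n+k)/2})$, where $k=\min\{l-1,n\}$. The upper bound follows by rounding each counterexample to a sparse grid. The lower bound holds for the full template of any degree $d\geq3$, on one fixed system, for every way of choosing candidates and counterexamples. It is the cost of proving that the optimal drift constant cannot be lowered by $4\delta$. For $l\leq n$, we show that adding the most violated state is not optimal, since an unfavorable sequence of candidates then forces $\Omega(\delta^{-(3n+k)/4})$ samples. Finally, algorithms that access the dynamics only through local evaluations and a global verifier have query complexity $\Theta(\delta^{-n/2})$.
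\end{abstract}

\title[Counterexample Complexity of Control Barrier Certificates]{Counterexample Complexity of Control Barrier Certificates for Stochastic Systems with Finite Input Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Controllers with formal guarantees for stochastic systems are often computed on a finite abstraction \cite{APLS08}, whose size is exponential in the dimension of the state. Barrier certificates \cite{PJP07} replace the abstraction by a search for one function satisfying a few inequalities. Jagtap, Soudjani, and Zamani \cite{JSZ} use control barrier certificates to synthesize policies for temporal specifications over finite traces. For finite input sets, they search for the certificates by counterexample-guided inductive synthesis (CEGIS): a solver fits a polynomial to finitely many sampled states, and a verifier adds a state at which this candidate fails. The constants in the certificate are then minimized by bisection. They leave the complexity of this search open \cite[Section~5.4]{JSZ}. In particular, it is unclear whether the sampled states can become as numerous as the grid that the method is meant to avoid.

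For \emph{non-stochastic} switched systems, Ravanbakhsh and Sankaranarayanan \cite{RS15} show that CEGIS terminates once a margin $\delta$ is introduced. Their packing argument gives $O(\delta^{-r})$ iterations for $r$ unknown coefficients, and they recommend choosing the most violated state. Polynomially many iterations suffice if a demonstrator supplies the input at each sampled state, which makes the constraints convex \cite{RS19}. Finite termination for uncertain linear systems is established in \cite{MFGB23}, and the power of different kinds of counterexamples is studied in \cite{JS17}.

For \emph{stochastic} systems, barrier conditions are transferred from samples to all states by Lipschitz continuity in \cite{SLSZ24}. Arguments of this kind need of order $\delta^{-n}$ states in dimension $n$. CEGIS is also an exchange method for a semi-infinite program \cite{BF76}, and Still \cite{Sti01} bounds the discretization error of ordinary and generalized semi-infinite programs in terms of the mesh size. These are upper bounds, and their exponents do not involve the number of inputs.

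To the best of our knowledge, this paper gives the first matching bounds for the procedure of \cite{JSZ}. We assume that the sets are finite unions of boxes, the coefficients are bounded, and the expected drift has bounded first and second derivatives. For $l\geq2$ inputs and $k=\min\{l-1,n\}$, the optimal worst-case number of samples is
\[
\Theta\big(\delta^{-(n+k)/2}\big).
\]
Each further input adds $1/2$ to the exponent, until the cost of a full grid is reached at $l=n+1$. The upper bound (Theorem~\ref{thm:upper}) needs one small linear program per counterexample. The lower bound (Theorem~\ref{thm:lower}) concerns the size of \emph{any} sample proving infeasibility just below the optimal drift constant, for the full template of any degree $d\geq3$. No heuristic in the solver or the verifier can avoid it. With two inputs, it gives $2^n$ samples at a tolerance inverse polynomial in $n$, whereas with one input $r+1$ samples always suffice to prove infeasibility.

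Two further results show what can be gained by changing the procedure. For $2\leq l\leq n$, the most-violated rule of \cite{RS15,JSZ} has a strictly larger worst-case exponent than rounding (Theorem~\ref{thm:greedy}). An arbitrary algorithm with local access to the dynamics and a global verifier can reach the exponent $n/2$, counted in queries, and no better (Theorem~\ref{thm:query}).

Section~\ref{sec:prelim} states the problem and introduces a running example. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:real} constructs stochastic systems with prescribed drift conditions, which Section~\ref{sec:lower} uses for the lower bounds. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
For vectors, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $e_i$ is the $i$th unit vector. For a finite set, $|\cdot|$ is its cardinality. A \emph{box} is a product of closed bounded intervals, possibly of length zero. We write $\Pd$ for the space of polynomials on $\R^n$ of degree at most $d$. Asymptotic notation refers to $\delta\to0$ with all other parameters fixed.

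\subsection{Control barrier certificates}
A discrete-time stochastic control system (dt-SCS) $\mathfrak S=(X,V_{\mathsf w},U,w,f)$ evolves as
\[
x(t+1)=f(x(t),u(t),w(t)),
\]
where $f:X\times U\times V_{\mathsf w}\to X$ is measurable and the $w(t)$ are independent and identically distributed. Throughout, $X\subset\R^n$, $|U|=l$, and
\[
k:=\min\{l-1,n\}.
\]
The \emph{drift} of a polynomial $B$ is $D_u(B,x):=\mathbb E[B(f(x,u,w))]-B(x)$.

\begin{definition}
Given $X_a,X_b\subseteq X$, $\gamma\in[0,1]$, and $c\geq0$, a polynomial $B$ is a \emph{certificate} if
\begin{gather}
-B\leq0\ \text{ on }X,\qquad B-\gamma\leq0\ \text{ on }X_a,\qquad 1-B\leq0\ \text{ on }X_b,\label{eq:static}\\
\min_{u\in U}D_u(B,\cdot)-c\leq0\ \text{ on }X.\label{eq:drift}
\end{gather}
The \emph{violation} $v(B,x)$ is the largest of the left-hand sides that apply at $x$, and $V(B):=\sup_{x\in X}v(B,x)$. We call $B$ a \emph{$\delta$-certificate} if $V(B)\leq\delta$.
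\end{definition}

A certificate yields a policy under which the probability of reaching $X_b$ from $X_a$ within the horizon $[0,T)$ is at most $\gamma+cT$ \cite[Section~3]{JSZ}. If $B$ is a $\delta$-certificate, then $B+\delta$ satisfies \eqref{eq:static}--\eqref{eq:drift} with constants $\gamma+2\delta$ and $c+\delta$. Thus the tolerance costs at most $(T+2)\delta$ in the probability bound.

A \emph{template} $\T$ is the set of linear combinations of $r$ given monomials whose coefficient vectors lie in a given compact convex polytope. An \emph{instance} consists of $\mathfrak S$, $X_a$, $X_b$, $\gamma$, $c$, and $\T$.

\begin{assumption}\label{ass}
The sets $X,X_a,X_b\subseteq[-1,1]^n$ are given as unions of boxes, $N_b$ boxes in total. For all $B\in\T$ and $u\in U$, the functions $B$ and $D_u(B,\cdot)$ extend to $C^2$ functions near $X$, whose first and second partial derivatives are bounded in absolute value by $L>0$ on $X$.
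\end{assumption}

\subsection{Problem formulation}
A polynomial $B$ is \emph{consistent} with $S\subseteq X$ if $v(B,x)\leq0$ for all $x\in S$. A \emph{CEGIS run with tolerance $\delta$} proceeds as follows.
\begin{itemize}
\item[1.] Choose a finite set $S\subseteq X$.
\item[2.] Choose a candidate $B\in\T$ consistent with $S$. If there is none, report that $\T$ contains no certificate.
\item[3.] If $V(B)\leq\delta$, return $B$. Otherwise add to $S$ finitely many states, at least one of which has $v(B,x)>0$, and go to Step~2.
\end{itemize}
For $\delta=0$, this covers the procedure of \cite[Section~5.3.2]{JSZ}. The \emph{number of samples} of a run is the final value of $|S|$, including the initial states. It is infinite if the run does not stop.

\begin{problem}
Under Assumption~\ref{ass}, determine the smallest worst-case number of samples that can be achieved by rules for Steps 1--3.
\end{problem}

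\noindent\textbf{Example 1.}
Let $2\leq l\leq n+1$, so that $k=l-1$. On $X=[-1,1]^n$, consider
\[
x(t+1)=\tfrac12x(t)+u(t)+w(t).
\]
The noise has mean zero and takes values in $[-\frac14,\frac14]^n$. The inputs are the vertices of a regular simplex in $\R^k\times\{0\}$ with center $0$ and circumradius $\frac14$. Put $\nu=\frac1{16}+\mathbb E|w|^2$ and
\[
X_a=\{0\},\qquad X_b=\{x\in X\mid x_1\geq\tfrac34\},\qquad\gamma=\tfrac1{64},\qquad c=3\nu.
\]
The template consists of the polynomials in $\mathcal P_2$ with coefficients in $[-4,4]$. For $B(x)=\rho|x-a|^2$, one has
\begin{equation}\label{eq:ex}
D_u(B,x)=\rho\big(\nu+\langle a,x\rangle-\tfrac34|x|^2+\langle u,x-2a\rangle\big).
\end{equation}
In particular, $2|x|^2$ is a certificate.

\section{Rounding Counterexamples to a Sparse Grid}\label{sec:upper}
The minimum of $l$ smooth functions can have kinks in at most $k$ independent directions at a point. We show that it suffices to sample $k$ coordinates at spacing of order $\delta$, and the others at spacing of order $\sqrt\delta$. Set
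\[
m=\big\lceil n\sqrt{2L/\delta}\,\big\rceil,\qquad M=\lceil2nL/\delta\rceil.
\]
Let $R\subseteq[-1,1]^n$ be a box. For a set $I$ of $k$ coordinates, form the product grid that divides the sides of $R$ indexed by $I$ into $M$ equal parts and the other sides into $m$ equal parts, endpoints included. Let $G(R)$ be the union of these grids over all $I$.

The next lemma uses the fact that a vertex of a box cut by few linear equations has few fractional coordinates. This argument is familiar from the Shapley--Folkman lemma and from \cite{BF81}.

\begin{lemma}\label{lem:round}
Let $g_u$, $u\in U$, be $C^2$ functions whose first and second partial derivatives are bounded by $L$ on $R$. For every $x\in R$, there is $\hat x\in G(R)$ such that $g_u(\hat x)\geq g_u(x)-\delta$ for all $u\in U$.
\end{lemma}
\begin{proof}
Divide every side of $R$ into $m$ equal parts. Let $Q$ be a resulting cell containing $x$, and let $\tilde g_u$ be the first-order Taylor polynomial of $g_u$ at its center. Each coordinate of a point of $Q$ is within $1/m$ of that of the center, so
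\begin{equation}\label{eq:taylor}
|g_u-\tilde g_u|\leq\tfrac L2(n/m)^2\leq\delta/4\quad\text{on }Q.
\end{equation}
Let $W$ be the span of the differences $\nabla\tilde g_u-\nabla\tilde g_{u'}$. Then $\dim W\leq k$. On the polytope $Q\cap(x+W^\perp)$, the functions $\tilde g_u$ differ by constants, so some vertex $y$ maximizes all of them. By \eqref{eq:taylor}, $g_u(y)\geq g_u(x)-\delta/2$ for all $u$.

At most $k$ coordinates of $y$ lie strictly inside the corresponding sides of $Q$. Otherwise $W^\perp$ would contain a nonzero vector supported on those coordinates, and $y$ would not be a vertex. Choose a set $I$ of $k$ coordinates containing them, and round the coordinates in $I$ to the subdivision of $R$ into $M$ parts. The resulting point $\hat x$ lies in $G(R)$, and each $g_u$ changes by at most $kL/M\leq\delta/2$.
\end{proof}

We define \emph{CEGIS with rounding} as follows. Start with $S=\emptyset$. In Step~3, take any $x$ with $v(B,x)>\delta$. Select a condition violated by more than $\delta$ at $x$, and a box $R\ni x$ of the set on which this condition is imposed. Apply Lemma~\ref{lem:round} and add $\hat x$ to $S$. For \eqref{eq:drift}, we use $g_u=D_u(B,\cdot)-c$. For a condition in \eqref{eq:static}, all $g_u$ equal its left-hand side.

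\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, and for every choice of candidates, CEGIS with rounding stops after at most
\[
N_b\binom nk(M+1)^k(m+1)^{n-k}=O\big(\delta^{-(n+k)/2}\big)
\]
samples.
\end{theorem}
\begin{proof}
Let $G$ be the union of the sets $G(R)$ over the $N_b$ boxes. Its size is at most the stated number. Lemma~\ref{lem:round} gives $v(B,\hat x)>0$. Since $B$ is consistent with $S$, each iteration adds a new point of $G$.
\end{proof}

The same argument shows that every $B\in\T$ consistent with $G$ is a $\delta$-certificate. The set $G$ does not depend on $\gamma$ or $c$, so it serves all stages of a bisection.

\begin{remark}
The proof uses $k$ only as a bound on $\dim W$. Suppose that $\T$ is quadratic and $f(x,u,w)=f_0(x,w)+Eu$ for a matrix $E$. Then $\nabla_xD_u$ is affine in $Eu$, and $k$ can be replaced by $\min\{k,\operatorname{rank}E\}$. The lane-keeping problem of \cite[Section~6.2]{JSZ} has this form, with $n=4$, $r=9$, and $\operatorname{rank}E=1$. Its Gaussian noise can leave $X$, but our proof uses only the functions $D_u$. After rescaling and bounding the coefficients, we obtain $O(\delta^{-5/2})$ samples, compared with $O(\delta^{-4})$ from a Lipschitz grid and $O(\delta^{-9})$ from packing coefficients.
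\end{remark}

\noindent\textbf{Example 1.} (continued)
Here no rule for Steps 1 and 3 can improve Theorem~\ref{thm:upper} if Step~2 is left arbitrary. Split $x=(y,z)$ and $a=(a',a'')$ according to $\R^k\times\R^{n-k}$. For $|a|\leq1/(16k)$ and $\delta\leq1/64$, put
\[
\nu_a=\nu-|a'|^2+\tfrac13|a''|^2,\qquad\rho_a=(c+2\delta)/\nu_a,\qquad B_a(x)=\rho_a|x-a|^2.
\]
Since $|\nu_a-\nu|\leq\nu/16$ and $2\delta\leq\nu/2$, we have $2.8<\rho_a<4$. Hence $B_a\in\T$, and it satisfies \eqref{eq:static}. The simplex has inradius $1/(4k)$, so $\min_u\langle u,x-2a\rangle\leq-|y-2a'|/(4k)$. Expanding \eqref{eq:ex} at $(2a',\frac23a'')$ gives
\[
\min_uD_u(B_a,x)-c\leq2\delta-\rho_a\Big(\frac{|y-2a'|}{8k}+\frac34\big|z-\tfrac23a''\big|^2\Big),
\]
with equality at that point. Thus $V(B_a)=2\delta$, and $B_a$ cannot be returned. A sample $(y,z)$ excludes $B_a$ only if $|y-2a'|<8k\delta$ and $|z-\frac23a''|<2\sqrt\delta$. Such $a$ form a set of volume $O(\delta^{(n+k)/2})$. The solver can therefore keep proposing some $B_a$ until $|S|=\Omega(\delta^{-(n+k)/2})$.\qed

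\section{Systems with Prescribed Drift Conditions}\label{sec:real}
A better solver would settle Example~1 at once. To obtain a bound for all solvers, we need a system with an $n$-dimensional family of optimal certificates, whose members must be excluded almost one at a time. This section provides the construction.

Fix $n\geq1$, $l\geq2$, $d\geq3$, $\gamma\in(0,1)$, and $\kappa\in(0,1]$. Put $U=\{1,\ldots,l\}$ and $c_*=\kappa(1-\gamma)$.

\subsection{Sets and candidates}
Let $H$ be the Legendre polynomial on $[0,1]$ of degree $\mu=\lfloor d/2\rfloor+1$, normalized by $H(0)=1$. Note that $2\leq\mu\leq d-1$. We use the following classical facts \cite{Sze75}: $|H|\leq1$ on $[0,1]$; its leading coefficient is $h_\mu=\pm\binom{2\mu}\mu$; and Gauss quadrature at its roots has positive weights and is exact up to degree $2\mu-1\geq d$. Define
\[
X=[0,1]^n,\qquad X_a=\{0\},\qquad X_b=\{x\in X\mid H(x_i)\leq0\text{ for all }i\}.
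\]
The set $X_b$ is a finite union of boxes, and a single box when $d=3$. Let
\[
s(B):=\int_XB(y)\,dy-B(0).
\]
By quadrature in each coordinate, the integral of $B\in\Pd$ is a convex combination of its values at points whose coordinates are all roots of $H$. These points lie in $X_b$. Hence
\begin{equation}\label{eq:s}
s(B)\geq1-\gamma-2\delta\quad\text{for every $\delta$-certificate }B\in\Pd.
\end{equation}

Let $r=\dim\Pd\leq(n+1)^d$, $\theta=1/(2\cdot3^dr)$, and $\sigma=\gamma\theta/(4n)$. For $\xi\in[-1,1]^{n\times n}$, define $B_\xi\in\Pd$ by
\[
B_\xi(x)=1-\frac{1-\gamma}n\sum_{i=1}^nH(x_i)\Big(1+\sigma\sum_{j=1}^n\xi_{ij}x_j\Big).
\]
On $X$, each factor in large parentheses lies in $[0,1+n\sigma]$. It follows that $B_\xi\geq1$ on $X_b$, with equality at the quadrature points, and that
\begin{equation}\label{eq:Bxi}
B_\xi(0)=\gamma,\qquad s(B_\xi)=1-\gamma,\qquad B_\xi\geq\gamma-(1-\gamma)\gamma\theta/4\geq0\ \text{ on }X.
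\end{equation}
So every $B_\xi$ satisfies \eqref{eq:static}. The coefficients of these polynomials are bounded by a constant $R_d$ depending only on $d$. We let $\T$ consist of all polynomials in $\Pd$ with coefficients in $[-R_d,R_d]$.

Let $\pi_{ij}(B)$ be $-n/(\sigma h_\mu)$ times the coefficient of $x_i^\mu x_j$ in $B$. These $n^2$ monomials are distinct because $\mu\geq2$. Therefore
\begin{equation}\label{eq:pi}
\pi(B_\xi)=s(B_\xi)\,\xi.
\end{equation}
Write $\|B\|=\max_X|B|$. Markov's polynomial inequality states that $\|\partial_iB\|\leq2d^2\|B\|$ on $\Pd$. Iterating it gives $|\pi_{ij}(B)|\leq n(2d^2)^d\|B\|/\sigma$. Also, $|s(B)|\leq2\|B\|$.

\subsection{Dynamics}
Fix a piecewise polynomial $C^2$ function $\beta_0:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\beta(t)=\prod_{i=1}^n\beta_0(t_i)$.

A \emph{gadget} is a family of functions
\[
g_u(\xi,t)=\alpha_{u,0}(t)+\sum_{i,j}\alpha_{u,ij}(t)\,\xi_{ij},\qquad u\in U,\quad\xi\in\R^{n\times n},\quad t\in[-2,2]^n.
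\]
Its coefficients $\alpha$ are piecewise polynomial $C^2$ functions that are bounded by $\Lambda n$, together with their first and second partial derivatives. The constant $\Lambda\geq1$ depends only on $\beta_0$ and is taken large enough for the gadgets in Section~\ref{sec:lower}. To a gadget we associate the linear functionals
\[
G_u(B,t)=\alpha_{u,0}(t)s(B)+\sum_{i,j}\alpha_{u,ij}(t)\pi_{ij}(B).
\]
Thus $G_u(B,t)=s(B)\,g_u(\pi(B)/s(B),t)$ whenever $s(B)\neq0$. Set
\[
\varepsilon=\frac{\theta}{2\Lambda n\,(2+n^3(2d^2)^d/\sigma)}\leq\frac\theta4,\qquad h=\frac{\theta}{4d^2n}.
\]
The preceding estimates give, for $B\in\Pd$ and $x\in[0,h]^n$,
\begin{equation}\label{eq:small}
\varepsilon|G_u(B,t)|\leq\tfrac\theta2\|B\|,\qquad|B(x)-B(0)|\leq\tfrac\theta2\|B\|.
\end{equation}

Choose $n+1$ cubes of side $h/(n+1)$ in $[0,h]^n$ with disjoint interiors. Let $\tau_j$ be the translation and dilation taking the $j$th cube onto $[-2,2]^n$, and put $\chi_j=\beta\circ\tau_j$. At each state, at most one $\chi_j$ is nonzero. A term multiplied by $\chi_j$ is read as zero outside the $j$th cube.

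\begin{lemma}\label{lem:real}
Let $g^1,\ldots,g^J$ be gadgets, where $J\leq n+1$, and put $\chi=\sum_{j\leq J}\chi_j$. There is a dt-SCS on $X$, with $f$ semi-algebraic and $C^2$ in $x$, such that for all $B\in\Pd$,
\begin{equation}\label{eq:D}
\begin{split}
\frac{D_u(B,x)}\kappa={}&s(B)+\varepsilon\sum_j\chi_j(x)G^j_u(B,\tau_j(x))\\
&-(1-\chi(x))\big(B(x)-B(0)+\tfrac\theta2s(B)\big).
\end{split}
\end{equation}
For $\xi\in[-1,1]^{n\times n}$, it satisfies
\begin{equation}\label{eq:Dxi}
D_u(B_\xi,x)\leq c_*+\varepsilon c_*\Big(\sum_j\chi_j(x)g^j_u(\xi,\tau_j(x))-(1-\chi(x))\Big),
\end{equation}
with equality where $\chi(x)=1$. Assumption~\ref{ass} holds with a constant $L$ independent of the gadgets. For fixed $d$ and $\gamma$, both $L$ and $1/\varepsilon$ are bounded by polynomials in $n$.
\end{lemma}
\begin{proof}
Define a linear functional on $\Pd$ by
\[
\ell_{x,u}(B)=\chi(x)(B(x)-B(0))+\varepsilon\sum_j\chi_j(x)G_u^j(B,\tau_j(x))-(1-\chi(x))\tfrac\theta2s(B).
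\]
Then $\ell_{x,u}(1)=0$, and \eqref{eq:small} gives $|\ell_{x,u}(B)|\leq\theta\|B\|$. Let $\psi_1,\ldots,\psi_r$ be the orthonormal basis of $\Pd\subset L^2(X)$ formed by products of Legendre polynomials. A normalized factor of degree $j$ has maximum modulus $\sqrt{2j+1}\leq3^{j/2}$, so $\|\psi_i\|^2\leq3^d$. Consequently,
\[
\varrho(y\mid x,u)=1+\sum_{i=1}^r\ell_{x,u}(\psi_i)\psi_i(y)
\]
takes values in $[\frac12,\frac32]$ on $X$. Orthonormality gives
\[
\int_XB(y)\varrho(y\mid x,u)\,dy=\int_XB(y)\,dy+\ell_{x,u}(B),\qquad B\in\Pd.
\]
Taking $B=1$ shows that $\varrho$ is a probability density.

Let the system remain at $x$ with probability $1-\kappa$, and otherwise jump to a state with density $\varrho(\cdot\mid x,u)$. The jump is generated from a uniform point of $[0,1]^n$ by inverting the successive conditional distribution functions \cite{Ros52}. The density is positive, polynomial in $y$, and piecewise polynomial and $C^2$ in $x$. Hence $f$ is semi-algebraic, and it is $C^2$ in $x$ by the implicit function theorem. The drift equals $\kappa(s(B)+B(0)-B(x)+\ell_{x,u}(B))$, which is \eqref{eq:D}.

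By \eqref{eq:Bxi},
\[
B_\xi(x)-B_\xi(0)+\tfrac\theta2s(B_\xi)\geq(1-\gamma)\theta/4\geq(1-\gamma)\varepsilon.
\]
Together with \eqref{eq:pi}, this proves \eqref{eq:Dxi}. Finally, $r$, $1/\theta$, $1/\sigma$, $1/h$, and $1/\varepsilon$ are polynomially bounded in $n$, and $\|B\|\leq rR_d$ on $\T$. Differentiating \eqref{eq:D} twice gives the assertion about $L$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We keep the sets, template, and constants of Section~\ref{sec:real}, and put
\begin{equation}\label{eq:eta}
\delta_0=\frac{\varepsilon c_*}{64n^6},\qquad\eta=\frac{4\delta}{\varepsilon c_*}=\frac{\delta}{16n^6\delta_0}.
\end{equation}
For fixed $d,\gamma,\kappa$, the number $1/\delta_0$ is bounded by a polynomial in $n$.

For a vector $y$ with at least $k$ entries, let $\varphi_u(y)=y_u$ for $u\leq k$ and $\varphi_u(y)=-(y_1+\cdots+y_k)$ for $k<u\leq l$. Then
\begin{equation}\label{eq:Phi}
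\Phi(y):=\min_{u\in U}\varphi_u(y)\leq-\frac1k\max_{i\leq k}|y_i|.
\end{equation}
Indeed, $\lambda=-\Phi(y)$ is nonnegative because $\varphi_1+\cdots+\varphi_{k+1}=0$. The inequalities $y_i\geq-\lambda$ and $\sum_{i\leq k}y_i\leq\lambda$ then give $|y_i|\leq k\lambda$.

\subsection{Arbitrary candidates and counterexamples}
The next theorem shows that the exponent in Theorem~\ref{thm:upper} is optimal even when all three steps are designed with full knowledge of the system.

\begin{theorem}\label{thm:lower}
Let $n\geq1$, $l\geq2$, and $d\geq3$. There is a dt-SCS $\mathfrak S_0$, independent of $\delta$ and satisfying Assumption~\ref{ass}, for which $\T$ contains a certificate with $c=c_*$. For every $0<\delta\leq\delta_0$ and $c=c_*-4\delta$, the following hold.
\begin{itemize}
\item[(i)] No polynomial in $\Pd$ is a $\delta$-certificate.
\item[(ii)] For every $S\subseteq X$ with $|S|<(\delta_0/\delta)^{(n+k)/2}$, some $B\in\T$ satisfies \eqref{eq:static} and is consistent with $S$.
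\end{itemize}
Hence every CEGIS run on this instance with tolerance at most $\delta$ uses at least $(\delta_0/\delta)^{(n+k)/2}$ samples.
\end{theorem}
\begin{proof}
Since $2n-k\leq n^2$, we can name $2n-k$ entries of $\xi$ as $a_1,\ldots,a_n$ and $q_{k+1},\ldots,q_n$. Let $\mathfrak S_0$ be obtained from Lemma~\ref{lem:real} with the following $n-k+2$ gadgets:
\begin{align}
&\varphi_u(a-t)-\sum_{i>k}\big(q_i-2a_it_i+t_i^2\big),\label{eq:g1}\\
&q_i-t_i^2+2(-1)^u(a_i-t_i),\qquad i=k+1,\ldots,n,\label{eq:g2}\\
&\langle a,t\rangle-1.\label{eq:g3}
\end{align}
The gadgets \eqref{eq:g2} use the choice between two inputs to impose the nonconvex constraints $q_i\leq a_i^2$. The gadget \eqref{eq:g1}, placed in the first cube, then singles out the point $t=a$.

\emph{Proof of (i).} We claim that for every $\xi\in\R^{n\times n}$, some gadget satisfies $\min_ug_u(\xi,t)\geq0$ at some $t\in[-1,1]^n$. If $|a_i|>1$ for some $i$, use \eqref{eq:g3} with $t=\pm e_i$. Otherwise take $t=a$. If $q_i\geq a_i^2$ for some $i>k$, use \eqref{eq:g2}. In the remaining case, \eqref{eq:g1} equals $\sum_{i>k}(a_i^2-q_i)\geq0$.

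Suppose that $B\in\Pd$ is a $\delta$-certificate. By \eqref{eq:s}, $s(B)\geq1-\gamma-2\delta>0$. Apply the claim to $\xi=\pi(B)/s(B)$. At the corresponding state $x$, we have $\chi(x)=1$, and \eqref{eq:D} gives
\[
\min_uD_u(B,x)\geq\kappa s(B)\geq c_*-2\delta=c+2\delta.
\]
This is a contradiction.

\emph{A family of candidates.} Let $A=[-\frac1{4n},\frac1{4n}]^n$. For $a\in A$ and $0\leq\lambda\leq\frac12$, define $\xi(a,\lambda)$ by setting $q_i=a_i^2-\lambda$ and the unused entries to zero. Let $t\in[-2,2]^n$. The gadget \eqref{eq:g3} is at most $-\frac12\leq-\lambda$. The minimum of \eqref{eq:g2} over $u$ is
\[
a_i^2-t_i^2-2|a_i-t_i|-\lambda\leq-\lambda,
\]
since $a_i^2-t_i^2\leq2a_i(a_i-t_i)$. The minimum of \eqref{eq:g1} is
\begin{equation}\label{eq:main}
\Phi(a-t)-\sum_{i>k}(a_i-t_i)^2+(n-k)\lambda\leq(n-1)\lambda.
\end{equation}
By \eqref{eq:Phi}, it exceeds $-\lambda$ only if
\begin{equation}\label{eq:needle}
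|a_i-t_i|<n^2\lambda\quad(i\leq k),\qquad|a_i-t_i|<\sqrt{n\lambda}\quad(i>k).
\end{equation}
It follows from \eqref{eq:Dxi} that
\[
\min_uD_u(B_{\xi(a,\lambda)},x)\leq c_*-\varepsilon c_*\lambda
\]
at every state $x$, except possibly where $t=\tau_1(x)$ satisfies \eqref{eq:needle}. For $\lambda=0$ there are no exceptions, so $B_{\xi(a,0)}$ is a certificate with constant $c_*$.

\emph{Proof of (ii).} Take $\lambda=\eta$, so that $c_*-\varepsilon c_*\lambda=c$. By \eqref{eq:needle}, one sample excludes $B_{\xi(a,\eta)}$ only for a set of $a$ of volume at most $(2n^2)^n\eta^{(n+k)/2}$. The volume of $A$ is $(2n)^{-n}$. The excluded fraction is therefore at most
\[
(4n^3)^n\eta^{(n+k)/2}\leq(16n^6\eta)^{(n+k)/2}=(\delta/\delta_0)^{(n+k)/2}.
\]
Thus some $a\in A$ is excluded by no point of $S$, which proves (ii).

By (i), a run cannot stop in Step~3. By (ii), it cannot stop in Step~2 before $S$ has the stated size.
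\end{proof}

These instances arise when $c$ is minimized as in \cite{JSZ}. A sample that proves infeasibility for some $c\geq c_*-4\delta$ also proves it for $c_*-4\delta$. Hence a bisection that brackets $c_*$ within $4\delta$, with $\gamma$ fixed, must collect at least $(\delta_0/\delta)^{(n+k)/2}$ states.

\begin{remark}
Take $l=2$, $d=3$, and $\delta=\delta_0/4$. Then more than $2^n$ samples are needed, although $N_b=3$ and $r$, $L$, and $1/\delta$ are polynomial in $n$. For $l=1$, the sets $\{B\in\T\mid v(B,x)\leq0\}$ are compact and convex. Helly's theorem then shows that every infeasible instance is refuted by at most $r+1$ states. The gap is therefore caused by the choice of input.
\end{remark}

\subsection{The most violated state}
Step~4(b) of \cite[Section~5.3.2]{JSZ} obtains counterexamples by maximizing the violation. We compare this rule with rounding under the conditions of Theorem~\ref{thm:upper}, where the solver may return any consistent candidate. The proof places points on nested paraboloids, so that each tangent plane misses all earlier points. Related configurations of points and lines are studied in \cite{CPZ24}.

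\begin{theorem}\label{thm:greedy}
Let $2\leq l\leq n$ and $d\geq3$. There is an instance, independent of $\delta$ and satisfying Assumption~\ref{ass}, whose template $\T$ contains a certificate and which has the following property. If Step~1 takes $S=\emptyset$ and Step~3 adds one maximizer of $v(B,\cdot)$, then some choice of candidates leads to $\Omega(\delta^{-(3n+k)/4})$ samples.
\end{theorem}
\begin{proof}
Write $t=(y,z)\in\R^k\times\R^{n-k}$. Since $2n-k+1\leq n^2$, we can name entries of $\xi$ as $a\in\R^k$, $b,p\in\R^{n-k}$, and $q\in\R$. Take $c=c_*$ and apply Lemma~\ref{lem:real} to the single gadget
\[
g_u(\xi,t)=\varphi_u\big(y-a-\langle p,z\rangle e_1\big)-\big(|z|^2-2\langle b,z\rangle+q\big).
\]
By \eqref{eq:Dxi} and \eqref{eq:Phi}, $\xi=0$ gives a certificate.

Let $\delta\leq\delta_0$ and $\omega=\sqrt\eta$. Consider all triples $(y_0,z_0,\zeta)$ with
\begin{gather*}
y_0\in k\eta\,\Z^k\cap[0,\tfrac12]^k,\qquad z_0\in2\omega\,\Z^{n-k}\cap[0,\tfrac1{2n}]^{n-k},\\
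\zeta\in\sqrt{k\eta\omega}\,\Z^{n-k}\cap[0,\tfrac\omega{2n}]^{n-k}.
\end{gather*}
Their number is $\Omega(\eta^{-k}\eta^{-(n-k)/2}\eta^{-(n-k)/4})=\Omega(\delta^{-(3n+k)/4})$. Order them so that the first coordinate of $y_0$ is nonincreasing. To a triple, associate the point
\[
t=(y,z)=\big(y_0+(|\zeta|^2/\omega)e_1,\ z_0+\zeta\big)\in[-1,1]^n
\]
and the parameters
\[
p=2\zeta/\omega,\qquad a=y-\langle p,z\rangle e_1,\qquad b=z,\qquad q=|z|^2-\eta.
\]
All their entries lie in $[-1,1]$. For any $t'=(y',z')$,
\begin{equation}\label{eq:peel}
\min_ug_u(\xi,t')=\eta+\Phi\big(y'-y-\langle p,z'-z\rangle e_1\big)-|z'-z|^2.
\end{equation}
This expression has maximum $\eta$, attained only at $t'=t$. By \eqref{eq:Dxi}, $V(B_\xi)=4\delta$, and $\tau_1^{-1}(t)$ is the unique most violated state.

Now let $t'$ come from an earlier triple $(y_0',z_0',\zeta')$. We show that \eqref{eq:peel} is nonpositive. If $z_0'\neq z_0$, then $|z'-z|\geq\omega$, which suffices. If $z_0'=z_0$, the argument of $\Phi$ equals
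\[
y_0'-y_0+(|\zeta'-\zeta|^2/\omega)e_1.
\]
For $\zeta'\neq\zeta$, its first coordinate is at least $k\eta$ by the ordering. For $\zeta'=\zeta$, it is a nonzero vector of $k\eta\,\Z^k$. In both cases, \eqref{eq:Phi} gives $\Phi\leq-\eta$.

Each candidate is thus consistent with all earlier counterexamples, and the solver may propose the candidates in this order.
\end{proof}

The exponent exceeds that of Theorem~\ref{thm:upper} by $(n-k)/4>0$. Replacing the most violated state by a nearby grid point therefore improves the worst case by a power of $\delta$.

\subsection{Algorithms with oracle access}
We finally allow the algorithm to draw any conclusion from what it observes. It knows all data except the dynamics, which it accesses through two kinds of queries.
\begin{itemize}
\item An \emph{evaluation} at $x\in X$ returns $D_u(B,x)$ and its first and second derivatives in $x$, for all $u\in U$ and $B\in\T$.
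\item A \emph{verification} of $B\in\T$ returns $V(B)$, the lexicographically first maximizer of $v(B,\cdot)$, and an evaluation at that state.
\end{itemize}
The maximizer exists because $v(B,\cdot)$ is upper semicontinuous on a compact set. For $l=1$, the function $V$ is convex and a verification supplies a subgradient, so cutting-plane methods need only $O(\log(1/\delta))$ queries \cite{NY83}. For $l\geq2$, we adapt the hidden-bump argument of \cite{NY83} to show that the verifier does not improve the worst-case order.

\begin{theorem}\label{thm:query}
Under Assumption~\ref{ass}, $N_bm^n=O(\delta^{-n/2})$ evaluations suffice to find a $\delta$-certificate or to prove that the template contains no certificate.

Conversely, let $l\geq2$, $d\geq3$, and $0<\delta\leq\delta_0/100$. There is a finite family of instances that differ only in their dynamics, satisfy Assumption~\ref{ass} with $L$ and $N_b$ independent of $\delta$, and each have a certificate in $\T$, with the following property. If a randomized algorithm makes at most $N$ queries and returns a $\delta$-certificate in $\T$ with probability at least $\frac12$ on each instance, then
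\[
N\geq\frac14\Big(\frac{\delta_0}{25\delta}\Big)^{n/2}-1.
\]
\end{theorem}
\begin{proof}
For the upper bound, evaluate at the centers of the cells in the proof of Lemma~\ref{lem:round}. On each cell, replace $D_u$ by its first-order Taylor polynomial. By \eqref{eq:taylor}, this gives a known continuous function $\tilde V$ on $\T$ with $|\tilde V-V|\leq\delta/4$. If $\min\tilde V>\delta/4$, there is no certificate. Otherwise a minimizer is a $\delta$-certificate.

\emph{The family.} Take $c=c_*-4\delta$ and $\omega=2n^2\sqrt\eta$. By \eqref{eq:eta}, $\omega\leq1/(20n)$ and $2n\eta<1/(4n)$. The cube $A$ from the proof of Theorem~\ref{thm:lower} contains a grid $Z$ of spacing $5\omega$ with
\[
|Z|\geq(10n\omega)^{-n}=(\delta_0/(25\delta))^{n/2}.
\]
The cubes $Q_z=z+[-2\omega,2\omega]^n$, $z\in Z$, lie in $[-\frac12,\frac12]^n$ and are at least $\omega$ apart in the maximum norm. Obtain $\mathfrak S_z$ from $\mathfrak S_0$ by subtracting
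\[
2n\eta\,\beta\big((t-z)/\omega\big)
\]
from \eqref{eq:g1}. This term and its derivatives up to order two are bounded by a constant depending only on $\beta_0$, so Lemma~\ref{lem:real} applies. The two systems agree outside $\hat Q_z=\tau_1^{-1}(Q_z)$.

Consider $\xi(z,2\eta)$. Where \eqref{eq:needle} holds with $a=z$ and $\lambda=2\eta$, we have $\|t-z\|_\infty\leq\omega$, so the subtracted term equals $2n\eta$. By \eqref{eq:main}, every gadget of $\mathfrak S_z$ now has minimum over $u$ at most $-2\eta$ at every $t$. Hence $B_{\xi(z,2\eta)}$ is a certificate for $\mathfrak S_z$.

\emph{Each query has the same answer for $\mathfrak S_z$ and $\mathfrak S_0$, except for at most two values of $z$.} An evaluation at $x$ can differ only if $x\in\hat Q_z$. Consider a verification of $B$, and let $x_0$ be the state returned for $\mathfrak S_0$. Discard the at most one $z$ with $x_0\in\hat Q_z$.

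If $s(B)\geq0$, then \eqref{eq:D} shows that passing to $\mathfrak S_z$ can only lower the violation, and leaves it unchanged near $x_0$. The answer is therefore the same.

If $s(B)<0$, let $(a,q)$ be the named entries of $\pi(B)/s(B)$. For $t=\tau_1(x)\in[-1,1]^n$, the minimal drift in $\mathfrak S_0$ is $\kappa s(B)+\kappa\varepsilon|s(B)|F(t)$, where
\[
F(t)=\Phi(t-a)+\sum_{i>k}(q_i-2a_it_i+t_i^2).
\]
In $\mathfrak S_z$, the function $F$ is raised by at most $2n\eta$ on $Q_z$. Fix $t\in Q_z$.
\begin{itemize}
\item If $k<n$, one of the points $t\pm\frac12e_n$ increases $F$ by at least $\frac14>2n\eta$.
\item If $k=n$, move from $t$ toward $a$ by the maximum-norm distance $\lambda=\min\{\frac12,\|t-a\|_\infty\}$. By positive homogeneity and \eqref{eq:Phi}, this increases $F$ by at least $\lambda/n$. That exceeds $2n\eta$ unless $\|t-a\|_\infty\leq2n^2\eta<\omega/2$. The exception concerns at most one $z$, which we discard.
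\end{itemize}
The new point lies in $[-1,1]^n$ in both cases. So for every remaining $z$, the left-hand side of \eqref{eq:drift} for $\mathfrak S_z$ is, on $\hat Q_z$, strictly below the value of $V(B)$ for $\mathfrak S_0$. No new maximizer appears, and $x_0$ remains one. The answer is again the same.

\emph{Counting.} Fix the random choices of the algorithm and run it on $\mathfrak S_0$ for at most $N$ queries. Append a verification of its output, if there is one. For all but $2(N+1)$ values of $z$, the entire exchange is the same on $\mathfrak S_z$. By Theorem~\ref{thm:lower}(i), the algorithm fails on all those instances. Averaging over $z$ and over the random choices gives $2(N+1)\geq|Z|/2$, which is the stated bound.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass} and with at least two inputs, the CEGIS search of \cite{JSZ} can be made to stop after $O(\delta^{-(n+k)/2})$ samples, where $k=\min\{l-1,n\}$. For full templates of degree at least three, no choice of candidates and counterexamples improves this exponent. With more than $n$ inputs, the search thus needs as many states in the worst case as a uniform grid of spacing $\delta$, up to a constant factor. Algorithms that interpolate the drift can lower the exponent to $n/2$ in the query model of Section~\ref{sec:lower}, and no further.

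These are worst-case bounds for a fixed template, and they count samples or queries rather than solver time. For quadratic templates, Example~1 gives the same exponent only against unfavorable candidates. We have not determined the exact exponent of the most-violated rule, or whether Theorem~\ref{thm:lower} holds with polynomial instead of semi-algebraic dynamics.

\end{document}
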